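# Outcome-Entropy Exploration for Horizon-Free Decentralized Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized tree search, each agent searches its own tree and occasionally exchanges plans with its teammates. We show that the number of exchanges need not depend on the trees at all. Suppose the objective is monotone submodular and each agent interacts with fewer than $\kappa$ others. Our algorithm finds a $(1-1/e-\varepsilon)$-optimal joint plan in $2^{O(1/\varepsilon)}\log\kappa$ rounds, and in $O(\varepsilon^{-3}\log(\kappa/\varepsilon))$ rounds for coverage objectives. In each round an agent sends one plan and makes $\mathrm{poly}(\kappa/\varepsilon)$ calls to a single-agent planner. For fixed $\varepsilon$, the number of rounds is optimal up to a factor $\log\log\kappa$. In contrast, every method that scores rollouts only against communicated plans, including Dec-MCTS and its Boltzmann variant, needs $\Omega(N)$ rounds for $N$ agents. The improvement comes from replacing Shannon entropy with an entropy defined by the objective itself.

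## Introduction

Decentralized Monte Carlo Tree Search (Dec-MCTS) alternates local search with the exchange of a few promising plans (Best et al. 2019). Nguyen et al. (2026) observed that deceptive trees can defeat it. Their algorithm, CB-MCTS, brings Boltzmann selection and an entropy bonus (Painter et al. 2023) to the multi-agent setting. Their analysis treats each agent as a bandit whose rewards are assumed to stop changing. It leaves open how soon the *joint* plan becomes good, and whether entropy over paths is the right way for a team to explore.

Known guarantees for submodular objectives pay for either the team size or the horizon. Sequential planning needs only a single-agent planner, but it takes $N$ rounds and gives ratio $1/2$ (Fisher, Nemhauser, and Wolsey 1978; Singh et al. 2009). Its parallel versions lose value when agents overlap heavily (Corah and Michael 2018) or remain linear in the worst case (Xu, Garimella, and Tzoumas 2024). Consensus methods reach $1-1/e$ using vectors indexed by all plans (Robey et al. 2021; Du et al. 2026). Low-adaptivity algorithms take a number of rounds polylogarithmic in the number of plans, and hence polynomial in the horizon (Balkanski, Rubinstein, and Singer 2019; Chekuri and Quanrud 2019; Ene, Nguyen, and Vladu 2019).

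Logarithmic bounds that avoid the number of plans are known in special cases. Matching takes $O(\log N)$ rounds (Dobzinski, Nisan, and Oren 2014). Covering with $k$ sets can be approximated within a factor $O(rk^{1/(r+1)})$ in $r$ rounds (Assadi and Khanna 2018).

We introduce *Outcome-Entropy MCTS* (OE-MCTS), which attains ratio $1-1/e-\varepsilon$ for every monotone submodular objective in $O_\varepsilon(\log\kappa)$ rounds. Here $\kappa\le N$ bounds the size of an agent's neighborhood. The depth, branching and reward gaps of the trees do not enter, and no stationarity is assumed. To our knowledge, no constant ratio was previously known for general objectives with a horizon-free, polylogarithmic number of rounds and one plan per message.

An OE-MCTS agent scores a rollout against its teammates' plans and also against a random batch of *its own* candidates. This is gradient ascent on an entropy of outcomes. The entropy need not be concave, but we prove that it satisfies an approximate Gibbs inequality, which is enough to bound the time an agent loses to collisions.

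## Problem Statement

Agent $n\in\{1,\dots,N\}$ has a finite nonempty set $\mathcal A^n$ of *plans*, the root-to-leaf paths of its tree. Plans are tagged by their owner, and $\mathcal A$ is the disjoint union of these sets. The objective $g$ is defined on subsets of $\mathcal A$, with $g(\emptyset)=0$. We assume that the marginal contribution
$$g(a\mid Z)=g(Z\cup\{a\})-g(Z)$$
is nonnegative and nonincreasing in $Z$. Each agent executes one plan, and $\mathrm{OPT}$ is the best joint value.

A *coverage* objective is the total weight of the targets reached by at least one plan. The D-chain and oil rig tasks of Nguyen et al. have this form. So does their Frozen Lake task, when each goal pays its best arrival score.

Each agent has a neighborhood $\mathcal N(n)\ni n$. The neighbor relation is symmetric, and for $a\in\mathcal A^n$ the value $g(a\mid Z)$ depends only on the plans in $Z$ owned by $\mathcal N(n)$. A bound $\kappa\ge\max(2,\max_n|\mathcal N(n)|)$ is known. Taking all agents to be neighbors is always allowed. In one *round*, all agents simultaneously send a message to their neighbors.

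Let $v^n=\max_{a\in\mathcal A^n}g(\{a\})$. We assume that agent $n$ knows a number $u^n\in[v^n,2v^n]$, which requires no coordination. Local search is a black box. A *planner of accuracy $\rho$* receives a sampler of pairs $(\omega,Z)$ with $\omega\in[0,1]$. It returns a plan whose expected simple regret, for the mean reward $a\mapsto\mathbb E[\omega\,g(a\mid Z)]$, is at most $\rho v^n$. Any tree search with this guarantee can be used. Uniform sampling achieves it with $O(\rho^{-2}|\mathcal A^n|\log(2|\mathcal A^n|))$ rollouts.

We first show that better local search alone cannot make existing methods coordinate quickly.

**Definition 1.** A protocol is *reactive with bandwidth $B$* if each agent sends at most $B$ plans per round, with arbitrary side information, and $g$ is accessed only on sets containing at most one plan that has not yet been sent.

Dec-MCTS and CB-MCTS are reactive for every temperature, entropy weight, discount and rollout budget.

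**Theorem 1.** *Let $N\ge2$. For every reactive protocol with bandwidth $B$ and $T$ rounds, there is a coverage instance with $\mathrm{OPT}=N$ on which its expected value is at most $T+2$. All agents in the instance have the same binary tree, of depth $O(N\log(BN))$.*

All proofs are in the Appendix.

## Outcome-Entropy MCTS

### Distributed OE-MCTS with Fractional Intentions

For $x\in\mathbb R_{\ge0}^{\mathcal A}$, let $R(x)$ contain each plan $a$ independently with probability $1-e^{-x_a}$. Define
$$G(x)=\mathbb E\,g(R(x)),\qquad G_z(x)=G(z+x)-G(z).$$
Write $\mathbf 1_a$ for the unit vector of plan $a$. Each agent records the plans sent in its neighborhood in a sparse vector $z$, with weight $1/T$ per message. The team thus follows the continuous greedy scheme of Calinescu et al. (2011). The difficulty is that all agents step at once, so their steps may collide.

Fix $\varepsilon$ such that $1/\varepsilon\ge40$ is an integer, and set
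$$M=\kappa^3/\varepsilon,\qquad \Lambda=\lceil1+\ln M\rceil,\qquad \lambda=\Lambda/\varepsilon,\qquad \tau_0=Me^{-\lambda},$$
$$K=\lceil(20\lambda^2M^2/\varepsilon)^2\rceil,\qquad \rho=1/(2M\lambda^2).$$
Let $m=\lceil e^{1/\varepsilon}\rceil$. If $G$ is known to be concave, let $m=\varepsilon^{-2}$ instead. There are $1/\varepsilon$ epochs of $T_0=m\Lambda$ rounds each, so $T=T_0/\varepsilon$.

In a preliminary round, neighbors exchange the numbers $u^n$. Agent $n$ then sets
$$U=\max_{n'\in\mathcal N(n)}u^{n'},\qquad \theta_0=\varepsilon U/\kappa^2,\qquad \Theta=\{\theta_0(1+\varepsilon)^j:j=0,1,\dots\}\cap(0,U].$$
Each *target* $\theta\in\Theta$ is a guess of the marginal contribution that will still be available at the end of the epoch. If $U=0$, the agent sends and executes arbitrary plans.

**Algorithm 1: OE-MCTS for agent $n$**

1. Set $z\leftarrow0$.
2. For $t=1,\dots,T$:
   - If an epoch starts, reset the distribution $\alpha$ on $\Theta$ to $\alpha_\theta\propto1/\theta$.
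   - For each $\theta$, compute a distribution $p_\theta\leftarrow\mathrm{Compress}(z,\theta)$ on $\mathcal A^n$.
   - Draw $a_t^n$ from $\pi_t^n=\sum_\theta\alpha_\theta p_\theta$ and send it.
   - Set $z\leftarrow z+\frac1T\sum_{n'\in\mathcal N(n)}\mathbf 1_{a_t^{n'}}$.
   - For each $\theta$, let $\hat r_\theta$ be the mean of $K$ samples of $g(a\mid R(z))$ with $a\sim p_\theta$. Put $b_\theta=\min(\theta,\hat r_\theta)$.
   - Set $\alpha_\theta\leftarrow\alpha_\theta(1+\varepsilon b_\theta/\theta)e^{-\nu/\theta}$, where $\nu\ge0$ makes the weights sum to one.
3. Execute $a_t^n$ for an independent, uniformly random $t\in\{1,\dots,T\}$.

The update of $\alpha$ is a form of the multi-scale experts rule of Bubeck et al. (2017).

### Outcome-Entropy Selection Policy

For $x\ge0$ supported on $\mathcal A^n$ and $0<\tau\le M$, define
$$h_z(x,s)=\frac{G_z(sx)}s,\qquad H_z^\tau(x)=\int_\tau^M h_z(x,s)\,\frac{ds}s.$$
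If $x$ is a distribution, $h_z(x,s)$ is the value per plan of a Poisson batch of mean size $s$ drawn from $x$. We call $H_z^\tau$ the *outcome entropy*. Averaging over scales also appears in the non-oblivious potential of Filmus and Ward (2014), which subsamples a solution. Here the batches may be far larger than the single plan an agent can execute.

To explain the name, take a coverage objective with target weights $c_j$. Let $p(j)$ be the probability that a plan drawn from $p$ reaches $j$. With $M=\infty$ and $\tau\to0$, direct integration gives
$$H_0^\tau(p)=\Big(\ln\frac1\tau+1-\gamma_{\rm E}\Big)\mathbb E_{a\sim p}\,g(\{a\})+\sum_jc_j\,p(j)\ln\frac1{p(j)}+o(1),$$
where $\gamma_{\rm E}$ is Euler's constant. This is a Boltzmann objective with inverse temperature about $\ln(1/\tau)$. Its entropy term counts targets, so duplicating a path does not attract the search.

The target determines the temperature. Let $\sigma$ be uniform on $[(1-\varepsilon)\theta,\theta]$, and define the *deficits*
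$$\Delta_z^\sigma(x)=\int_{\tau_0}^M\big(\sigma-h_z(x,s)\big)_+\frac{ds}s,\qquad \Phi_z(x)=\mathbb E_\sigma\,\Delta_z^\sigma(x).$$
Since $h_z(x,s)$ is nonincreasing in $s$,
$$\Delta_z^\sigma(x)=\max_{\tau\in[\tau_0,M]}\big[\sigma\ln(M/\tau)-H_z^\tau(x)\big].\tag{1}$$
The maximum is attained at the *crossing point* of $x$. This is the least $\tau\in[\tau_0,M]$ with $h_z(x,\tau)\le\sigma$, or $M$ if there is none.

The routine $\mathrm{Compress}(z,\theta)$ reduces $\Phi_z$ by discounted averaging. It starts from any point mass $x_1$. For $k=1,\dots,K$ it obtains a plan $a_k$ by calling the planner with the following sampler.

1. Draw $s$ with $\ln s$ uniform on $[\ln\tau_0,\ln M]$.
2. Estimate $h_z(x_k,s)$ by the mean $\hat h$ of $K$ samples of $g(a\mid R(z+usx_k))$, with $a\sim x_k$ and $u$ uniform on $[0,1]$.
3. Output $\omega=\Pr_\sigma(\sigma\ge\hat h)$ and a fresh set $Z=R(z+sx_k)$.

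It then sets $x_{k+1}=\gamma x_k+(1-\gamma)\mathbf 1_{a_k}$, where $\gamma=1-K^{-1/2}$. Finally it returns $x_k$ for a uniformly random $k\le K$.

### Simple Regret Analysis

**Theorem 2.** *For every monotone submodular objective and all finite trees, the joint plan executed by OE-MCTS satisfies*
$$\mathbb E\,g(\{a^1,\dots,a^N\})\ge(1-1/e-34\varepsilon)\,\mathrm{OPT}.$$
*The number of rounds is $2^{O(1/\varepsilon)}\log\kappa$. If $G$ is concave, it is $O(\varepsilon^{-3}\log(\kappa/\varepsilon))$. In each round after the first, each agent sends one plan and makes $\mathrm{poly}(\kappa/\varepsilon)$ calls to a planner of accuracy $1/\mathrm{poly}(\kappa/\varepsilon)$.*

For coverage, $G(x)=\sum_jc_j\big(1-\exp(-\sum_{a\text{ reaches }j}x_a)\big)$ is concave, as used by Dughmi, Roughgarden, and Yan (2011). For general objectives, the following inequality takes the place of concavity. It is similar in spirit to the rate bounds for multilevel diversity coding (Roche, Yeung, and Hau 1997).

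**Lemma 1 (approximate Gibbs inequality).** *For all $z,q,y\ge0$ and $0<\tau\le M$,*
$$H_z^\tau(q)\le\langle\nabla H_z^\tau(y),q\rangle+e\,h_z(y,\tau).$$

The idea behind Theorem 2 is as follows. Suppose that for $m$ rounds, teammates keep taking part of the value an agent was aiming for. The agent's $m$ policies must then have been aiming at different outcomes. Their mixture therefore had a smaller deficit at the start, by about $\ln m$ times the average loss. Lemma 1 shows that nonconcavity costs only $O(\theta)$ in this comparison. So repeated losses force the optimal deficit to rise. While the target remains attainable, that deficit is at most $\theta\Lambda$, however large the tree is.

Neither the ratio nor the dependence on $\kappa$ can be improved much. The problem contains maximum coverage, so no algorithm running in time polynomial in the instance size beats $1-1/e$ by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Feige 1998).

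For the rounds, Kuhn, Moscibroda, and Wattenhofer (2016) prove that approximating maximum matching within a constant factor, on graphs of maximum degree $d$, takes $\Omega(\log d/\log\log d)$ rounds. This holds even with randomization and unbounded messages. Make each vertex an agent that chooses an adjacent vertex, and let $g$ count the distinct choices. Then $\kappa\le d^2$, each of our rounds takes two rounds in the graph, and $\mathrm{OPT}$ is at least the maximum matching size. A joint plan of value $V$ yields a matching of expected size $V/4$: each chosen vertex keeps one chooser, and each vertex picks one of its two roles by a fair coin. Hence any constant ratio requires $\Omega(\log\kappa/\log\log\kappa)$ rounds.

## Conclusion

Deep and deceptive trees make local search expensive, but they need not slow coordination. Scoring rollouts against an agent's own candidates reduces the worst-case number of rounds from linear to logarithmic, while reaching the best ratio possible in polynomial time.

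The saving is in communication. The local work has a high polynomial degree, each planner call may have to search the whole tree, and we report no experiments. It remains open whether $\mathrm{poly}(1/\varepsilon)\log\kappa$ rounds suffice without concavity.

## Appendix

### Technical Results

We first record basic properties of $G$ and three preliminary lemmas. We then prove Lemma 1, Theorem 1 and Theorem 2, in that order.

#### Notations and Basic Properties

Vectors are compared coordinatewise, and $\operatorname{avg}$ denotes an arithmetic mean. Differentiating the definition of $G$ gives $\partial_aG(x)=\mathbb E\,g(a\mid R(x))$. The following facts are direct consequences.

- **(F1)** $\partial_aG$ is nonincreasing and lies in $[0,g(\{a\})]$. Also $|\partial_b\partial_aG|\le g(\{a\})$ and $\partial_aG(x+s\mathbf 1_a)=e^{-s}\partial_aG(x)$.
- **(F2)** For $x,y\ge0$, we have $\langle\nabla G(x+y),y\rangle\le G(x+y)-G(x)\le\langle\nabla G(x),y\rangle$. The same holds for $H_z^\tau$, whose gradient is $\int_\tau^M\nabla G(z+sx)\,ds/s$.
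- **(F3)** $h_z(x,s)=\int_0^1\langle\nabla G(z+usx),x\rangle\,du\le\langle\nabla G(z),x\rangle$. It is nonincreasing in $s$ and $z$. It is nondecreasing in $x$, since $G$ is.
- **(F4)** If $z\le z'$, then $G_z(x)-G_{z'}(x)$ is nondecreasing in $x$ and lies in $[0,G(z')-G(z)]$.

When an agent and a target $\theta$ are fixed, all distributions are on that agent's plans. We write
$$\Phi_z^*=\min_p\Phi_z(p),\qquad \mathrm{gap}_z(p)=\max_{a\in\mathcal A^n}\langle-\nabla\Phi_z(p),\mathbf 1_a-p\rangle\ge0.$$
The function $\ell(r)=\mathbb E_\sigma(\sigma-r)_+$ is continuously differentiable. Since $\Phi_z(x)=\int_{\tau_0}^M\ell(h_z(x,s))\,ds/s$,
$$-\nabla\Phi_z(x)=\int_{\tau_0}^M\Pr\nolimits_\sigma\big(\sigma\ge h_z(x,s)\big)\,\nabla G(z+sx)\,\frac{ds}s.\tag{2}$$

#### Preliminary Results

The first lemma converts lost value into entropy.

**Lemma 2.** *Let $z\le z'$, let $p$ be a distribution, and put $r=\langle\nabla G(z'),p\rangle$ and $w=G(z')-G(z)$. For $k\ge1$, $\sigma>0$ and $\tau\in[\tau_0,M]$,*
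$$k\big[H_z^\tau(p/k)-H_{z'}^\tau(p/k)\big]+H_{z'}^\tau(p)\ \ge\ \sigma\ln\frac M\tau+(\sigma-r)_+\ln k-\Big(1+\frac{\ln k}\lambda\Big)\Delta_z^\sigma(p)-\frac{kw}M.$$

*Proof.* Let $D(s)=G_z(sp)-G_{z'}(sp)$, which lies in $[0,w]$ by (F4). After a change of variables, the first term on the left equals
$$\int_{\tau/k}^{M/k}D(s)\frac{ds}{s^2}\ge\int_{\tau/k}^MD(s)\frac{ds}{s^2}-\frac{kw}M.$$
So the left side is at least
$$\int_\tau^Mh_z(p,s)\frac{ds}s+\int_{\tau/k}^\tau\big(h_z(p,s)-h_{z'}(p,s)\big)\frac{ds}s-\frac{kw}M.$$

Put $d(s)=(\sigma-h_z(p,s))_+$, so that $h_z(p,s)\ge\sigma-d(s)$. By (F3), $h_{z'}(p,s)\le\min(r,h_z(p,s))$. Therefore
$$h_z(p,s)-h_{z'}(p,s)\ge(\sigma-h_{z'}(p,s))_+-d(s)\ge(\sigma-r)_+-d(s).$$
Finally, $d$ is nondecreasing, so $d(\tau_0)\le\Delta_z^\sigma(p)/\lambda$. It follows that
$$\int_{\tau/k}^Md(s)\frac{ds}s\le\Delta_z^\sigma(p)+d(\tau_0)\ln k\le\Big(1+\frac{\ln k}\lambda\Big)\Delta_z^\sigma(p).\qquad\square$$

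The next lemma follows the nonconvex Frank–Wolfe analysis of Lacoste-Julien (2016).

**Lemma 3.** *For every $z$ and $\theta\in\Theta$, the output $p$ of $\mathrm{Compress}(z,\theta)$ satisfies $\mathbb E\,\mathrm{gap}_z(p)\le\theta_0/|\Theta|$. Each estimate $\hat r_\theta$ in Algorithm 1 has expected absolute error at most $\theta_0/|\Theta|$.*

*Proof.* We have $|\Theta|\le1+2\varepsilon^{-1}\ln(\kappa^2/\varepsilon)\le2\lambda$, and so $\theta_0/|\Theta|\ge U/(M\lambda)$. A mean of $K$ independent samples in $[0,U]$ has expected absolute error at most $U/\sqrt K$. This proves the second claim.

The map $h\mapsto\Pr(\sigma\ge h)$ is $1/(\varepsilon\theta)$-Lipschitz. By (2) and (F1), each $\partial_a\Phi_z$ is therefore Lipschitz in the $\ell_1$ norm with constant
$$\lambda U\Big(\frac U{\varepsilon\theta}+M\Big)\le L:=\frac{2\lambda UM}\varepsilon.$$
By (F3), $\hat h$ is unbiased. Hence $\lambda$ times the planner's mean reward for $a$ differs from $-\partial_a\Phi_z(x_k)$ by at most $\lambda U^2/(\varepsilon\theta\sqrt K)\le L/\sqrt K$, for every $a$. Given $x_k$, this yields
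$$\mathbb E\langle-\nabla\Phi_z(x_k),\mathbf 1_{a_k}-x_k\rangle\ge\mathrm{gap}_z(x_k)-\lambda\rho U-2L/\sqrt K.$$

The Lipschitz bound also gives
$$\Phi_z(x_{k+1})\le\Phi_z(x_k)-K^{-1/2}\langle-\nabla\Phi_z(x_k),\mathbf 1_{a_k}-x_k\rangle+2L/K.$$
Sum over $k$ and use $0\le\Phi_z\le\lambda U\le L$. We obtain
$$\mathbb E\,\mathrm{gap}_z(p)\le\lambda\rho U+5L/\sqrt K\le U/(M\lambda).\qquad\square$$

**Lemma 4.** *Let $\alpha_t$ be the weights used in round $t$, and $b_t$ the gains computed in that round. In every epoch, for every $\theta^*\in\Theta$,*
$$\operatorname{avg}_t\langle\alpha_t,b_t\rangle\ge\operatorname{avg}_tb_{t,\theta^*}-4\varepsilon\theta^*-2\theta_0.$$

*Proof.* Let $\Psi=-\theta^*\ln\alpha_{\theta^*}+\sum_\theta\theta\alpha_\theta\ge0$. An update from $\alpha$ to $\alpha'$ satisfies
$$\theta\alpha_\theta+\varepsilon\alpha_\theta b_\theta=\theta\alpha'_\theta e^{\nu/\theta}\ge\theta\alpha'_\theta+\nu\alpha'_\theta.$$
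So the sum in $\Psi$ increases by at most $\varepsilon\langle\alpha,b\rangle-\nu$. The first term increases by
$$\nu-\theta^*\ln(1+\varepsilon b_{\theta^*}/\theta^*)\le\nu-\varepsilon b_{\theta^*}+\varepsilon^2\theta^*.$$
At the start of the epoch,
$$\Psi\le\theta^*\ln(|\Theta|\kappa^2/\varepsilon)+|\Theta|\theta_0\le3\Lambda\theta^*+2\lambda\theta_0.$$
Sum over the epoch and divide by $\varepsilon T_0$. This quantity is at least $\lambda$, because $m\ge\varepsilon^{-2}$. $\square$

#### Proof of Lemma 1

Write $F=G_z$ and $x=q+ey$. Define
$$\varphi(u)=\big\langle\nabla F\big(e\max(u,\tau)\,y\big),q\big\rangle,\qquad P(s)=\int_0^s\varphi(u)\,du,$$
$$W(s)=F(e\tau y)+\int_\tau^s\langle\nabla F(ux),ey\rangle\,du\qquad(s\ge\tau).$$
The function $\varphi$ is nonincreasing, and it is constant on $[0,\tau]$.

By (F2), $F(\tau x)\le W(\tau)+P(\tau)$. For $u\ge\tau$, (F1) gives $\frac d{du}F(ux)\le\varphi(u)+W'(u)$. Thus $F(sx)\le P(s)+W(s)$ for $s\ge\tau$. By (F2) again, $F(sx)-F(sq)\ge sW'(s)$. Hence
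$$F(sq)\le P(s)+W(s)-sW'(s).$$

Divide by $s^2$ and integrate over $[\tau,M]$. The left side becomes $H_z^\tau(q)$. Since $(W-sW')/s^2=-(W/s)'$ and $W\ge0$, the terms in $W$ contribute at most
$$W(\tau)/\tau=e\,h_z(y,e\tau)\le e\,h_z(y,\tau).$$

For $P$, integration by parts gives
$$\int_\tau^MP(s)\frac{ds}{s^2}=\varphi(\tau)+\int_\tau^M\varphi(s)\frac{ds}s-\frac{P(M)}M=\int_{\tau/e}^M\varphi(s)\frac{ds}s-\frac{P(M)}M.$$
Because $1-u\le e^{-u}$,
$$\frac{P(M)}M=\int_0^1\varphi(M(1-u))\,du\ge\int_0^1\varphi(Me^{-u})\,du=\int_{M/e}^M\varphi(s)\frac{ds}s.$$
So $P$ contributes at most
$$\int_{\tau/e}^{M/e}\varphi(s)\frac{ds}s\le\int_{\tau/e}^{M/e}\langle\nabla F(esy),q\rangle\frac{ds}s=\langle\nabla H_z^\tau(y),q\rangle.\qquad\square$$

#### Proof of Theorem 1

We hide goals in layers of decreasing size, in the style of Balkanski and Singer (2018). We may assume $T<N$. Let $Q=4BN^3$, and take a complete binary tree of depth $\lceil(N+1)\log_2Q\rceil$. Give its leaves independent labels in $\{1,\dots,N\}$ with
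$$\Pr(\text{label}\ge j)=Q^{-(j-1)}.$$
Every agent has a copy of this labeled tree, and $g$ counts distinct labels. Each label has probability at least $Q^{-N}$. So all labels occur with probability at least $1-Ne^{-Q}\ge1/2$, and in that case $\mathrm{OPT}=N$.

Regard the executed plans as messages in round $T+1$. Let $E_t$ be the event that, for every $i\le t$, all plans sent in round $i$ have label at most $i$. Let $\mathcal F_t$ be generated by the protocol's random bits and by the values $\min(\text{label},t)$ of all leaves.

On $E_{t-1}$, each set evaluated before the messages of round $t$ consists of plans with labels below $t$ and at most one other plan. Its value is determined by $\mathcal F_t$. By induction, $E_{t-1}\in\mathcal F_t$, and on this event the messages of round $t$ are determined by $\mathcal F_t$. Given $\mathcal F_t$, any fixed leaf has label above $t$ with probability at most $1/Q$. Therefore
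$$\Pr(E_{T+1}\text{ fails})\le(T+1)NB/Q\le1/(4N).$$

Conditioned on all labels occurring, this probability is at most $1/(2N)$. The conditional expected value is then at most $T+1+1/2$. Some fixed labeling with $\mathrm{OPT}=N$ satisfies the same bound. $\square$

#### Proof of Theorem 2

Steps 1 to 3 concern one agent and one target $\theta$. They are deterministic, so they apply however the teammates react.

**Step 1: stationary policies are nearly optimal.** We claim that every distribution $p$ satisfies
$$\Phi_z(p)\le\Phi_z^*+\mathrm{gap}_z(p)+e\theta,\tag{3}$$
and that the term $e\theta$ can be dropped if $G$ is concave.

Let $q$ minimize $\Phi_z$. Fix $\sigma$, and let $\tau$ be the crossing point of $p$. Then
$$\Delta_z^\sigma(p)-\Delta_z^\sigma(q)\le H_z^\tau(q)-H_z^\tau(p)\le\langle\nabla H_z^\tau(p),q-p\rangle+e\theta.$$
The first inequality follows from (1). The second is trivial if $\tau=M$. Otherwise $h_z(p,\tau)\le\theta$, and it follows from Lemma 1 and the bound $H_z^\tau(p)\ge\langle\nabla H_z^\tau(p),p\rangle$ in (F2). If $G$ is concave, so is $H_z^\tau$, and the second inequality holds without $e\theta$.

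By (2), the mean of $\nabla H_z^\tau(p)$ over $\sigma$ is $-\nabla\Phi_z(p)$. Averaging over $\sigma$ proves (3).

**Step 2: mixing successive policies.** Let $z_0\le\dots\le z_m$, let $p_1,\dots,p_m$ be distributions, and put $r_i=\langle\nabla G(z_i),p_i\rangle$. We claim that
$$\Phi_{z_0}^*\le\operatorname{avg}_i\Big[\Big(1+\frac{\ln m}\lambda\Big)\Phi_{z_{i-1}}(p_i)-\ell(r_i)\ln m\Big]+e\theta+\frac{G(z_m)-G(z_0)}M.\tag{4}$$

Put $y_i=(p_i+\dots+p_m)/m$ and $y_{m+1}=0$. Fix $\sigma$, let $\tau$ be the crossing point of $y_1$ at $z_0$, and write $H_i=H_{z_i}^\tau$. By (F4),
$$H_{i-1}(y_i)-H_i(y_i)\ge H_{i-1}(p_i/m)-H_i(p_i/m).$$
By (F2) and Lemma 1,
$$H_i(y_i)-H_i(y_{i+1})\ge\frac{\langle\nabla H_i(y_i),p_i\rangle}m\ge\frac{H_i(p_i)-e\theta}m.$$
The last inequality is trivial if $\tau=M$. Otherwise it uses $h_{z_i}(y_i,\tau)\le h_{z_0}(y_1,\tau)\le\theta$, from (F3).

Add the two displays and sum over $i$. The left sides telescope to $H_0(y_1)$. Lemma 2 with $k=m$ then gives
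$$H_0(y_1)\ge\sigma\ln\frac M\tau+\operatorname{avg}_i\Big[(\sigma-r_i)_+\ln m-\Big(1+\frac{\ln m}\lambda\Big)\Delta_{z_{i-1}}^\sigma(p_i)\Big]-e\theta-\frac{G(z_m)-G(z_0)}M.$$
By the choice of $\tau$, we have $\sigma\ln(M/\tau)-H_0(y_1)=\Delta_{z_0}^\sigma(y_1)$. Since $y_1$ is a distribution, averaging over $\sigma$ proves (4).

If $G$ is concave, a single round gives a similar inequality. Let $q$ minimize $\Phi_{z_1}$, put $y=(p_1+q)/2$, and let $\tau$ now be the crossing point of $y$ at $z_0$. By (F4) and the concavity of $H_1$,
$$2H_0(y)\ge2\big[H_0(p_1/2)-H_1(p_1/2)\big]+H_1(p_1)+H_1(q).$$
Apply Lemma 2 with $k=2$, bound $H_1(q)$ below by (1), and average over $\sigma$. This gives
$$2\Phi_{z_0}^*\le\Big(1+\frac{\ln2}\lambda\Big)\Phi_{z_0}(p_1)+\Phi_{z_1}^*-\ell(r_1)\ln2+\frac{2(G(z_1)-G(z_0))}M.\tag{5}$$

**Step 3: an attainable target is nearly met.** Let $z_0\le\dots\le z_{T_0}$ satisfy $G(z_{T_0})\le M\theta$. Suppose that $\partial_aG(z_{T_0})\ge\theta$ for some $a\in\mathcal A^n$. For any distributions $p_t$, put
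$$r_t=\langle\nabla G(z_t),p_t\rangle,\qquad \xi_t=\mathrm{gap}_{z_{t-1}}(p_t).$$
We claim that
$$\operatorname{avg}_t\min(\theta,r_t)\ge(1-13\varepsilon)\theta-3\operatorname{avg}_t\xi_t.\tag{6}$$

By (F1), $h_{z_t}(\mathbf 1_a,s)\ge\theta(1-e^{-s})/s\ge\theta(1-\min(1,s))$. Together with (F3), this shows that
$$0\le\Phi_{z_0}^*\le\dots\le\Phi_{z_{T_0}}^*\le\theta\int_0^M\min(1,s)\frac{ds}s\le\theta\Lambda=\varepsilon\theta\lambda.\tag{7}$$

In the general case, substitute (3) and (7) into (4), and use $\ln m\le\lambda$. We get
$$(\ln m)\operatorname{avg}_{i\le m}\ell(r_i)\le\Phi_{z_m}^*-\Phi_{z_0}^*+\frac{G(z_m)-G(z_0)}M+\varepsilon\theta\ln m+3e\theta+2\operatorname{avg}_{i\le m}\xi_i.$$
The same bound holds for each of the $\Lambda$ consecutive blocks of $m$ rounds. Over these blocks, the two differences sum to at most $\theta\Lambda+\theta\le2\theta\Lambda$. Since $\ln m\ge1/\varepsilon$,
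$$\operatorname{avg}_t\ell(r_t)\le(3+3e)\varepsilon\theta+2\varepsilon\operatorname{avg}_t\xi_t.$$

In the concave case, combine (5), (7) and the concave form of (3). For every $t$,
$$\ell(r_t)\ln2\le\Phi_{z_t}^*-\Phi_{z_{t-1}}^*+\frac{2(G(z_t)-G(z_{t-1}))}M+\varepsilon\theta\ln2+2\xi_t.$$
Averaging over $T_0=\Lambda/\varepsilon^2$ rounds gives
$$\operatorname{avg}_t\ell(r_t)\le(\varepsilon+3\varepsilon^2)\theta+3\operatorname{avg}_t\xi_t.$$

In both cases $\operatorname{avg}_t\ell(r_t)\le12\varepsilon\theta+3\operatorname{avg}_t\xi_t$. Since $\min(\theta,r)\ge(1-\varepsilon)\theta-\ell(r)$, this proves (6).

**Step 4: one agent in one epoch.** From now on let
$$z_t=\frac1T\sum_{i\le t}\sum_{n=1}^N\mathbf 1_{a_i^n}.$$
Agent $n$ stores the restriction of $z_t$ to its neighborhood. Restriction does not change the derivatives of $G$ in that agent's plans. By (F2), the restricted vector has value at most $\kappa U=M\theta_0$. So we may apply Step 3 to the restricted vectors.

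Fix an epoch, let $\bar z$ be its last vector, and put $\mu^n=\max_{a\in\mathcal A^n}\partial_aG(\bar z)\le U$. Let $r_{t,\theta}$ and $\xi_{t,\theta}$ be the quantities of Step 3 for the policy $p_\theta$ of round $t$. Define
$$\eta_t=\sum_{\theta\in\Theta}\big(3\xi_{t,\theta}+2|\hat r_{t,\theta}-r_{t,\theta}|\big).$$
Lemma 3 gives $\mathbb E\eta_t\le5\theta_0$.

If $\mu^n\ge\theta_0$, some $\theta^*\in\Theta$ lies in $[(1-\varepsilon)\mu^n,\mu^n]$. Lemma 4 and (6) hold on every run, so $\theta^*$ may be chosen in hindsight. Together they give
$$\operatorname{avg}_t\langle\nabla G(z_t),\pi_t^n\rangle\ge(1-18\varepsilon)\mu^n-2\theta_0-\operatorname{avg}_t\eta_t.$$
If $\mu^n<\theta_0$, this holds because the right side is negative. Writing $\theta_0^n$ for agent $n$'s value of $\theta_0$, we conclude that
$$\mathbb E\operatorname{avg}_t\langle\nabla G(z_t),\pi_t^n\rangle\ge(1-18\varepsilon)\,\mathbb E\mu^n-7\theta_0^n.\tag{8}$$
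This also holds trivially for an agent with $U=0$.

**Step 5: the team.** Color the agents with $\kappa$ colors so that distinct neighbors get different colors. Within a color class, the values of the agents' best plans add up. Thus $\sum_nv^n\le\kappa\,\mathrm{OPT}$, and
$$\sum_n\theta_0^n\le\frac\varepsilon{\kappa^2}\cdot2\kappa\sum_nv^n\le2\varepsilon\,\mathrm{OPT}.\tag{9}$$
For an optimal joint plan $(o^n)$ and any set $Z$, we have $\mathrm{OPT}\le g(Z)+\sum_ng(o^n\mid Z)$. Taking expectations with $Z=R(\bar z)$ gives
$$\sum_n\mu^n\ge\big(\mathrm{OPT}-G(\bar z)\big)_+.\tag{10}$$

By (F2), $G(z_t)-G(z_{t-1})\ge\frac1T\sum_n\partial_{a_t^n}G(z_t)$. Given the history and all policies of round $t$, the plan $a_t^n$ is independent of $z^-=z_t-\mathbf 1_{a_t^n}/T$. Hence (F1) gives
$$\mathbb E\,\partial_{a_t^n}G(z_t)=e^{-1/T}\,\mathbb E\langle\nabla G(z^-),\pi_t^n\rangle\ge(1-\varepsilon)\,\mathbb E\langle\nabla G(z_t),\pi_t^n\rangle.$$

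Let $\Gamma_k=\mathbb E\,G(z_{kT_0})$. Sum over epoch $k$, and use (8), (9), (10) and $T_0/T=\varepsilon$:
$$\Gamma_k-\Gamma_{k-1}\ge\varepsilon\Big[(1-19\varepsilon)\,\mathbb E\big(\mathrm{OPT}-G(z_{kT_0})\big)_+-14\varepsilon\,\mathrm{OPT}\Big]\ge\varepsilon\big[(1-33\varepsilon)\mathrm{OPT}-\Gamma_k\big].$$
Since $\Gamma_0=0$, iterating over the $1/\varepsilon$ epochs yields
$$\mathbb E\,G(z_T)\ge(1-33\varepsilon)\big(1-(1+\varepsilon)^{-1/\varepsilon}\big)\mathrm{OPT}\ge(1-1/e-34\varepsilon)\,\mathrm{OPT}.$$

**Step 6: execution.** Condition on $z_T$. Its restriction to $\mathcal A^n$ is the distribution of agent $n$'s executed plan. The set $R(z_T)$ has the law obtained by taking an independent $\mathrm{Poisson}(1)$ number of draws from each of these distributions.

For any fixed set $X$, submodularity makes the expected value of $X$ together with $j$ independent draws concave in $j$. By Jensen's inequality, replacing an agent's Poisson number of draws by exactly one cannot lower the expectation. Doing this for each agent in turn shows that the executed joint plan has expected value at least $G(z_T)$.

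The algorithm uses $1+m\Lambda/\varepsilon$ rounds, and each agent makes $|\Theta|K$ planner calls per round. These quantities satisfy the stated bounds. $\square$
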